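# On the Smoothness Needed for Global Convergence of the Boggs–Tolle–Kearsley SQP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boggs, Tolle and Kearsley (1995) state a global convergence theorem for the basic version of an SQP algorithm applied to smooth problems. We determine how far its smoothness hypothesis can be lowered. Let the gradients of the objective and of the constraints be Hölder continuous with exponents $\mu$ and $\nu$. Assume exact subproblem solutions, a small penalty parameter, and the usual compactness and regularity conditions. Then limit points are guaranteed to satisfy the first order conditions if and only if $\nu+\min\{\mu,\nu\}>1$. For convex constraints and arbitrary nonnegative initial slacks, the exact condition is $\nu+\min\{\mu,\nu\}>1/2$. With equal exponents the thresholds are thus $1/2$ and $1/4$. At and below each threshold we construct a problem on which the iterates converge to a feasible nonstationary point. A small change in the algorithm removes both thresholds.

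Keywords: Sequential Quadratic Programming, Merit Functions, Hölder Continuity, Counterexamples

## 1. Introduction

This paper concerns the nonlinear program

$$\min_x\ f(x)\quad\text{subject to:}\quad g(x)\le 0, \tag{1}$$

where $f:\mathcal R^n\to\mathcal R$ and $g:\mathcal R^n\to\mathcal R^m$ are continuously differentiable. At an iterate $x^k$, a sequential quadratic programming (SQP) method picks a positive definite matrix $B^k$ and searches along the solution $\delta^k$ of

$$\min_\delta\ \nabla f(x^k)^{\mathrm t}\delta+\tfrac12\delta^{\mathrm t}B^k\delta\quad\text{subject to:}\quad \nabla g(x^k)^{\mathrm t}\delta+g(x^k)\le0. \tag{2}$$

The method of (Boggs, Tolle and Kearsley 1995), hereafter BTK, measures progress by a merit function built on least squares multipliers, in the manner of (Fletcher 1970). As in (Boggs and Tolle 1989), the line search uses a cheaper approximation in which all gradients are frozen. The true merit function is consulted only inside a tube around the feasible set, and the tube is narrowed whenever the two functions disagree. BTK state that, for smooth data, every limit point satisfies the Karush–Kuhn–Tucker (KKT) conditions. A detailed analysis for smooth data is given in (Boggs, Kearsley and Tolle 1999).

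Both merit functions can be evaluated from first derivatives, so one may ask whether any further smoothness is needed. Other methods need little or none. The $\ell_1$ line search method of (Han 1977) requires only continuous gradients. Hölder continuous derivatives are treated for regularization methods in (Cartis, Gould and Toint 2018), and for majorization methods with nonlinear constraints in (Wang, Zhang and Zhang 2025). In those analyses the exponent governs the speed of convergence. For the BTK algorithm it decides whether a KKT point is approached at all.

Let $0<\mu,\nu\le1$. We say that (1) is of class $\mathcal H(\mu,\nu)$ if, on bounded sets, $\nabla f$ is Hölder continuous with exponent $\mu$ and $\nabla g$ with exponent $\nu$. Throughout,

$$\gamma=\min\{\mu,\nu\}.$$

Under the assumptions of Theorem 1 (compactness, regular subproblems and a small penalty parameter), the results are as follows.

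| Constraints | KKT limit points are guaranteed |
|---|---|
| general | if and only if $\nu+\gamma>1$ |
| convex, with any initial slack $z^0\ge0$ | if and only if $\nu+\gamma>1/2$ |
| convex, with $m=1$ or $g(x^0)+z^0\ge0$ | for all $\mu$ and $\nu$ |

The counterexample for the first line has two variables, one constraint and $B^k=I$. It fails from an open set of initial data, for all values of the penalty parameter at once. The counterexample for the second line is a convex program with three variables and two constraints, and its starting point depends on the penalty parameter. All results concern the basic algorithm, in which (2) is solved exactly. We do not treat its truncated trust region variant.

Earlier examples of failure have other causes. The cycles in (Chamberlain 1979) come from changing penalty weights, and those in (Ascher and Osborne 1987) from changing the norm of the residual. In (Wächter and Biegler 2000) the iterates jam at an infeasible point. Here the limit is feasible, the constraint gradients are everywhere independent, and the safeguard itself stops the iteration. Prescribing the iterates and then fitting functions to them is a standard technique; see (Cartis, Gould and Toint 2010) and (Mascarenhas 2014). The first condition in the table has the form of the condition for Stieltjes integration in (Young 1936), although that theorem is not used. We know of no earlier smoothness threshold for this algorithm.

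Section 2 recalls the merit functions and derives the estimates that we need. Section 3 states the algorithm and proves convergence above the thresholds. Section 4 contains the counterexamples, and Section 5 gives the modification that removes the thresholds.

## 2. The merit functions with Hölder continuous gradients

The algorithm carries a slack vector $z\ge0$ along with $x$. Write $w=(x,z)$, $Z=\operatorname{diag}(z)$, and

$$c(w)=g(x)+z,\qquad A(w)=\nabla g(x)^{\mathrm t}\nabla g(x)+Z,\qquad \lambda(w)=-A(w)^{-1}\nabla g(x)^{\mathrm t}\nabla f(x).$$

We call $c(w)$ the *residual* and put $c^k=c(w^k)$. For a penalty parameter $d>0$, the true and the approximate merit functions are

$$\psi_d(w)=f(x)+\lambda(w)^{\mathrm t}c(w)+\tfrac1d\,c(w)^{\mathrm t}A(w)^{-1}c(w),$$

$$\psi_d^k(w)=f(x)+\lambda(w^k)^{\mathrm t}c(w)+\tfrac1d\,c(w)^{\mathrm t}A(w^k)^{-1}c(w).$$

In each, the first two terms form the *Lagrangian part* and the last is the *penalty part*. The step is $p^k=(\delta^k,q^k)$, where

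$$q^k=-\nabla g(x^k)^{\mathrm t}\delta^k-c^k. \tag{3}$$

Its slope is $D_k=\nabla\psi_d^k(w^k)^{\mathrm t}p^k$. We call $w$ a *KKT point* if $c(w)=0$ and $x$ satisfies the KKT conditions for (1).

Let $\mathcal G\subset\mathcal R^n\times\mathcal R^m_+$ be compact, and let $\mathcal B$ be a compact set of symmetric positive definite matrices. We use two assumptions.

**A1:** $A(w)$ is positive definite on $\mathcal G$.

**A2:** There is a constant $K$, bounding the eigenvalues of the matrices in $\mathcal B$, such that for all $w^k\in\mathcal G$ and $B^k\in\mathcal B$ the program (2) is feasible and has a multiplier $u^k$ with $\|u^k\|_\infty\le K$.

The multiplier bound takes the place of the second order conditions assumed by BTK. By compactness, it holds if the constraints active at the solution of (2) always have independent gradients. Note that A2 makes the steps $p^k$ bounded.

Norms are Euclidean unless marked otherwise, and $C$ denotes a constant, independent of the iteration, that may change from line to line. In this section and the next, the problem is of class $\mathcal H(\mu,\nu)$, A1 and A2 hold, $d\le2/K$, $w^k\in\mathcal G$ and $B^k\in\mathcal B$.

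The first result is the descent property stated in Proposition 1 of BTK. We include a proof to show that it needs no second derivatives.

**Proposition 1:** There is a $\theta>0$ such that

$$D_k\le-\theta\|p^k\|^2. \tag{4}$$

If $w^k\to\bar w$ and $p^k\to0$ along some sequence, then $\bar w$ is a KKT point.

**Proof:** Drop the index $k$. The optimality conditions for (2) give

$$\nabla f+B\delta+\nabla g\,u=0,\qquad u\ge0,\qquad u^{\mathrm t}(z+q)=0.$$

Put $P=c^{\mathrm t}A^{-1}c$ and $Q=\delta^{\mathrm t}B\delta+u^{\mathrm t}z$. By (3),

$$D=\nabla f^{\mathrm t}\delta-\lambda^{\mathrm t}c-2P/d=-Q+(u-\lambda)^{\mathrm t}c-2P/d.$$

Let $M=[\nabla g^{\mathrm t},Z^{1/2}]$ and $v=(-B\delta,Z^{1/2}u)$. Then $A=MM^{\mathrm t}$, $A(u-\lambda)=Mv$ and $\|v\|^2\le KQ$. Hence

$$(u-\lambda)^{\mathrm t}c\le\sqrt{PKQ}\le Q/2+P/d,$$

so $D\le-Q/2-P/d$. Since $\|q\|\le C(\|\delta\|+\|c\|)$, this gives (4). For the last assertion, take a convergent subsequence of the $u^k$ and pass to the limit in (3) and in the optimality conditions. ∎

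**Proposition 2:** For $0<\alpha\le1$, let $w_\alpha=w^k+\alpha p^k$ and

$$e_k(\alpha)=g(x^k+\alpha\delta^k)-g(x^k)-\alpha\nabla g(x^k)^{\mathrm t}\delta^k.$$

Then

$$c(w_\alpha)=(1-\alpha)c^k+e_k(\alpha),\qquad \|e_k(\alpha)\|\le C(\alpha\|p^k\|)^{1+\nu}, \tag{5}$$

$$|\psi_d^k(w_\alpha)-\psi_d^k(w^k)-\alpha D_k|\le C\alpha^{1+\gamma}. \tag{6}$$

If also $w_\alpha\in\mathcal G$, then

$$|\psi_d(w_\alpha)-\psi_d^k(w_\alpha)|\le C\alpha^\gamma\|c(w_\alpha)\|. \tag{7}$$

**Proof:** The identity follows from (3). All the points $w_\alpha$ lie in one ball. On it, $\nabla g$ is $\nu$-Hölder and $\nabla\psi_d^k$ is $\gamma$-Hölder, uniformly in $k$. Integration along the step gives the bounds in (5) and (6). By A1, the functions $A^{-1}$ and $\lambda$ are $\gamma$-Hölder on $\mathcal G$, which gives (7). ∎

## 3. Global convergence above the thresholds

The data of the algorithm are $w^0$, a tube parameter $\eta>0$, and a constant $\sigma\in(0,1/2)$. Iteration $k$ is *inner* if $\|c^k\|^2<\eta$ and *outer* otherwise. These are the cases FLAG = TRUE and FLAG = FALSE of BTK.

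**Algorithm**

1. Choose $B^k$ and compute $p^k$. Stop if $p^k=0$.

2. Let $\alpha_k$ be the first $\alpha$ in $1,\frac12,\frac14,\dots$ for which
$$\psi_d^k(w_\alpha)<\psi_d^k(w^k)+\sigma\alpha D_k \tag{8}$$
and the appropriate one of the following holds:
$$\|c(w_\alpha)\|^2<(1-2\sigma\alpha)\|c^k\|^2\qquad\text{(outer iteration)}, \tag{9}$$
$$\|c(w_\alpha)\|^2<\eta\qquad\text{(inner iteration)}. \tag{10}$$
Call $w^+=w^k+\alpha_kp^k$ the *candidate*.

3. If the iteration is outer, or if $\psi_d(w^+)<\psi_d(w^k)+\frac12\sigma\alpha_kD_k$, set $w^{k+1}=w^+$.

4. Otherwise make a *reduction*: replace $\eta$ by $\frac12\|c^k\|^2$. Set $w^{k+1}=w^k$ if $\psi_d(w^+)\ge\psi_d(w^k)$, and $w^{k+1}=w^+$ if not.

Two conventions are needed. First, Step 7c of BTK is printed with the slope of $\psi_d$, which need not exist here. We use $\frac12\sigma\alpha_kD_k$, in the form of their Proposition 3. Second, if $c^k=0$ at a reduction, the printed rule gives $\eta=0$, and in that case we halve $\eta$ instead. Neither convention affects the counterexamples. There $c^k$ never vanishes, and every inner iteration ends at Step 7b of BTK, before Step 7c is reached.

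From now on we assume that the iterates and the candidates lie in $\mathcal G$.

**Proposition 3:** Let $\epsilon,\rho>0$. There is an $\bar\alpha(\epsilon)\in(0,1]$ such that (8) holds whenever $\|p^k\|\ge\epsilon$ and $\alpha\le\bar\alpha(\epsilon)$. The steplengths $\alpha_k$ are bounded away from zero over the iterations with $\|p^k\|\ge\epsilon$ and $\eta\ge\rho^2$. In particular, Step 2 always terminates.

**Proof:** The first statement follows from (4) and (6). In an inner iteration, (5) gives $\|c(w_\alpha)\|\le(1-\alpha)\sqrt\eta+C\alpha^{1+\nu}$, so (10) holds when $C\alpha^\nu<\rho$. In an outer iteration, $\|c(w_\alpha)\|\le(1-\alpha+C\alpha^{1+\nu}/\rho)\|c^k\|$. So (9) holds for all $\alpha$ below a positive bound that is independent of $k$. ∎

The next result shows that the algorithm can fail in only one way, whatever the exponents are. Let $\mathcal M$ be the set of iterations at which the candidate is accepted.

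**Proposition 4:** Suppose that an infinite run has a limit point $\bar w$ that is not a KKT point. Then there are infinitely many reductions, and

$$w^k\to\bar w,\qquad c^k\to0,\qquad \liminf\|p^k\|>0,\qquad \sum_{k\in\mathcal M}\alpha_k<\infty.$$

**Proof:** Suppose first that there are finitely many reductions. If all late iterations were outer, then $\|c^k\|$, $\|p^k\|$ and $\alpha_k$ would be bounded away from zero, by (3) and Proposition 3. This contradicts (9). So some iteration after the last reduction is inner, and then so are all later ones. Step 3 and (4) give $\sum\alpha_k\|p^k\|^2<\infty$, and Proposition 3 gives $p^k\to0$. By Proposition 1, $\bar w$ is a KKT point, a contradiction.

Thus reductions occur at iterations $k_1<k_2<\cdots$. Let $R_j$ be the value of $\sqrt\eta$ just before the $j$th reduction. Then $R_{j+1}\le R_j/\sqrt2$, and $\|c^k\|<R_j$ for $k_j\le k\le k_{j+1}$. In particular $c^k\to0$.

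The iterations strictly between $k_j$ and $k_{j+1}$ consist of a run of outer iterations followed by a run of inner ones, either of which may be empty. We bound the change in $f$ over them. By (4) and (8), for $k\in\mathcal M$,

$$f(x^{k+1})-f(x^k)\le-\sigma\theta\alpha_k\|p^k\|^2+C\|c^{k+1}-c^k\|. \tag{11}$$

At $k=k_j$ the last term is at most $CR_j$.

In an outer iteration, (9) gives $\|e_k(\alpha_k)\|\le2\|c^k\|$. Put $\kappa=\nu/(1+\nu)\le1/2$. A weighted geometric mean of this bound and the bound in (5) is

$$\|e_k(\alpha_k)\|\le C\|c^k\|^\kappa\alpha_k\|p^k\|.$$

Since $c^{k+1}-c^k=-\alpha_kc^k+e_k(\alpha_k)$, completing the square in (11) gives

$$f(x^{k+1})-f(x^k)\le-\tfrac12\sigma\theta\alpha_k\|p^k\|^2+C\alpha_k\|c^k\|^{2\kappa}. \tag{12}$$

By (9) and Bernoulli's inequality,

$$2\sigma\kappa\,\alpha_k\|c^k\|^{2\kappa}\le\|c^k\|^{2\kappa}-\|c^{k+1}\|^{2\kappa}.$$

So the last terms in (12) add up to at most $CR_j^{2\kappa}$ over the outer run.

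In the inner run, each step lowers $\psi_d$ by at least $\frac12\sigma\theta\alpha_k\|p^k\|^2$, and $|\psi_d-f|\le CR_j$ at both ends. Altogether,

$$f(x^{k_{j+1}})-f(x^{k_j})\le-\tfrac12\sigma\theta\sum_{k\in\mathcal M,\ k_j\le k<k_{j+1}}\alpha_k\|p^k\|^2+CR_j^{2\kappa}.$$

Summing over $j$ shows that $\sum_{k\in\mathcal M}\alpha_k\|p^k\|^2<\infty$.

By Proposition 1 there are a ball about $\bar w$ and an $\epsilon>0$ such that $\|p^k\|\ge\epsilon$ whenever $w^k$ is in the ball. The accepted steps that start in this ball therefore have finite total length. Since $\bar w$ is a limit point, the iterates eventually remain in the ball and converge to $\bar w$. The remaining assertions follow. ∎

**Theorem 1:** Let (1) be of class $\mathcal H(\mu,\nu)$. Assume that $B^k\in\mathcal B$, that the iterates and candidates lie in a compact set on which A1 and A2 hold, and that $d\le2/K$. Assume also one of the following:

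(i) $\nu+\gamma>1$;

(ii) each $g_i$ is convex and $\nu+\gamma>1/2$;

(iii) each $g_i$ is convex, and either $m=1$ or $c(w^0)\ge0$.

Then the algorithm stops at a KKT point, or else every limit point of its iterates is a KKT point.

**Proof:** A stop occurs only at a KKT point, by Proposition 1. Suppose that an infinite run has a limit point that is not a KKT point. Then Proposition 4 applies, and $\|p^k\|\ge\epsilon>0$ for large $k$.

Consider a late reduction. Write $\alpha=\alpha_k$, and let $R$ be the value of $\sqrt\eta$ before the reduction. The candidate passes (8) and (10) but fails the test in Step 3. By (4) and (7),

$$\tfrac12\sigma\theta\epsilon^2\alpha\le\psi_d(w^+)-\psi_d^k(w^+)\le C\alpha^\gamma R,$$

and so

$$\alpha^{1-\gamma}\le CR. \tag{13}$$

Along the reductions $R\to0$. If $\gamma=1$, this is already a contradiction. Otherwise $\alpha\to0$, so eventually $2\alpha\le\bar\alpha(\epsilon)$. The steplength $2\alpha$ was then tried and passed (8), so it must have failed (10). With $e=e_k(2\alpha)$, this means

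$$\|(1-2\alpha)c^k+e\|\ge R,\qquad \|c^k\|<R,\qquad \|e\|\le C\alpha^{1+\nu}. \tag{14}$$

The triangle inequality gives $\|e\|\ge2\alpha R$, so $R\le C\alpha^\nu$. In case (i) this contradicts (13) as $\alpha\to0$.

Now let each $g_i$ be convex. Then $e_k\ge0$ componentwise, so $c^{k+1}\ge(1-\alpha_k)c^k$ for $k\in\mathcal M$. Since $\sum_{\mathcal M}\alpha_k<\infty$, the product of the factors $1-\alpha_k$ over all late $k\in\mathcal M$ is positive. A positive component of a late $c^k$ would therefore stay bounded away from zero. As $c^k\to0$, it follows that $c^k\le0$ for all large $k$.

Thus $e^{\mathrm t}c^k\le0$ in (14), and

$$R^2\le(1-2\alpha)R^2+\|e\|^2.$$

Hence $R\le C\alpha^{\nu+1/2}$, which contradicts (13) in case (ii).

In case (iii) with $m=1$, we have $(1-2\alpha)c^k+e>-R$ and $c^k\le0$, so (14) forces $e\ge R$. In case (iii) with $c(w^0)\ge0$, convexity keeps $c^k\ge0$. So $c^k=0$ for large $k$, and again $\|e\|\ge R$. Either way $R\le C\alpha^{1+\nu}$, which contradicts (13). ∎

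## 4. Counterexamples at and below the thresholds

We now show that the inequalities in (i) and (ii) cannot be relaxed. Fix $\sigma\in(0,1/2)$ and let $\mathcal B=\{I\}$. Both problems below have a solution, have linearly independent constraint gradients everywhere, and satisfy A1 and A2 on every compact set. Their data are $C^\infty$ except on one hyperplane.

**Theorem 2:** Let $\nu+\gamma\le1$. There are a problem of class $\mathcal H(\mu,\nu)$ with $n=2$ and $m=1$, and a nonempty open set of initial data $(x^0,z^0,\eta)$, from which the iterates converge to a feasible point that is not a KKT point. This holds for every $d>0$, even if $d$ is changed arbitrarily between iterations.

**Theorem 3:** Let $\nu+\gamma\le1/2$. There is a problem of class $\mathcal H(\mu,\nu)$ with $n=3$, $m=2$ and $f,g_1,g_2$ convex that has the following property. For every $d>0$ there are initial data from which the iterates converge to a feasible point that is not a KKT point. The iterates and candidates lie in a compact set that does not depend on $d$.

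### 4.1. Fitting a problem to a sequence of moves

Write $x=(t,y)\in\mathcal R\times\mathcal R^m$. The two problems are perturbations of linear programs:

$$\text{(I)}\qquad f=-2y+\varphi(t),\qquad g=y-t+h(t);$$

$$\text{(II)}\qquad f=-3t+\varphi(t),\qquad g_i=y_i+t+h_i(t),\quad i=1,2.$$

In both, $A(w)\succeq I$, and (2) is feasible and has multipliers that are bounded on compact sets.

Put $a=\partial g/\partial t$, $b=-\nabla_yf$ and $\zeta=-\partial f/\partial t-b^{\mathrm t}a$. At a point with $z=0$, define

$$\tau=\frac{\zeta-a^{\mathrm t}c}{1+\|a\|^2},\qquad u=b+c+\tau a. \tag{15}$$

If $u>0$, substitution in the optimality conditions shows that $\delta=(\tau,-c-\tau a)$ solves (2) with multiplier $u$, and that $q=0$. Also

$$A=I+aa^{\mathrm t},\qquad \lambda=b+\frac{\zeta a}{1+\|a\|^2}. \tag{16}$$

When $c$, $\varphi'$ and $h'$ vanish, $\tau=1$ and every component of $u$ equals $1$. In that case $\nabla f^{\mathrm t}\delta=-2$ in (I) and $\nabla f^{\mathrm t}\delta=-3$ in (II).

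Fix two $C^\infty$ *profiles* $E_+$ and $E_-$ such that

$$E_\pm(v)=0\quad(v\le\tfrac12),\qquad E_\pm(v)=1\pm100(v-1)\quad(v\ge1),$$

with $E_+$ convex and $E_-\le2$. They are obtained by rounding the corners of piecewise linear functions. Note that $E_+\ge0$, and that $E_+(v)\ge50v$ for $v\ge2$.

We shall prescribe a sequence of *moves* $i=0,1,\dots$. Move $i$ has a steplength $\alpha_i$, takes a residual $c_i$ to the residual $c_{i+1}$, and carries a number $\pi_i\ge0$ and a profile $E_i$. Put

$$e_i=c_{i+1}-(1-\alpha_i)c_i,\qquad N=\sup_i\|c_i\|+\sum_i\Big(\alpha_i+\frac{\pi_i+\|e_i\|}{\alpha_i}\Big).$$

Set $t_0=0$, $t_{i+1}=t_i+\alpha_i\tau_i$, and

$$(\varphi,h)(t)=\sum_i(\pi_i,e_i)\,E_i\Big(\frac{t-t_i}{\alpha_i\tau_i}\Big). \tag{17}$$

Here $\tau_i$ is computed from (15), using $c_i$ and the derivatives at $t_i$ of the terms with index less than $i$. Let $w_i$ be the point with $t=t_i$, $z=0$ and residual $c_i$, and let $p_i$ be the step there. Let $L_i$ be the Lagrangian part of the approximate merit function at $w_i$, and let $\Lambda_i$ be its slope along $p_i$.

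**Proposition 5:** Suppose that each $\alpha_i$ is a power of $1/2$ and that each power occurs a bounded number of times. Suppose also that $c_i\to0$, $\|e_i\|=O(\alpha_i^{1+\nu})$ and $\pi_i=O(\alpha_i^{1+\mu})$. If $N$ is small enough, then the problem is of class $\mathcal H(\mu,\nu)$, $|\varphi'|+\|h'\|\le CN$, and $0.99\le\tau_i\le1.01$. Moreover, for $\alpha\ge0$,

$$c(w_i+\alpha p_i)=(1-\alpha)c_i+\sum_{l\ge i}e_l\,E_l\Big(\frac{t_i+\alpha\tau_i-t_l}{\alpha_l\tau_l}\Big), \tag{18}$$

$w_{i+1}=w_i+\alpha_ip_i$, and

$$-4\alpha_i\le L_i(w_{i+1})-L_i(w_i)\le\sigma\alpha_i\Lambda_i-\alpha_i/2. \tag{19}$$

The $w_i$ converge to a feasible point that is not a KKT point.

**Proof:** Suppose that $\tau_l\in[0.99,1.01]$ for $l<i$. Then the derivatives of the terms with $l<i$ have total size at most $CN$, where $C$ is absolute. For small $N$, (15) gives $\tau_i\in[0.99,1.01]$ and $u>0$. So the recursion is well defined, and the series (17) and its derivative converge locally uniformly. The terms with $l\ge i$ vanish near $t_i$, so $\tau_i$ is the true value of (15) at $w_i$.

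On $[t_i,t_{i+1}]$ only the $i$th term is not affine, so $\|h''\|\le C\alpha_i^{\nu-1}$ there. An interval of length $\xi$ meets at most two of these intervals without containing them, and each of these contributes at most $C\xi^\nu$ to the variation of $h'$. The intervals that it contains have $\alpha_i\le2\xi$, and together they contribute at most $C\sum_{\alpha_i\le2\xi}\alpha_i^\nu\le C\xi^\nu$. Outside $[0,\lim t_i]$ the function $h$ is affine. Hence $h'$ is $\nu$-Hölder. In the same way $\varphi'$ is $\mu$-Hölder.

The terms with $l<i$ are affine for $t\ge t_i$, so the identity in (5) gives (18). Taking $\alpha=\alpha_i$ shows that $w_i+\alpha_ip_i=w_{i+1}$. Similarly,

$$L_i(w_{i+1})-L_i(w_i)=\alpha_i\Lambda_i+\pi_i+\lambda(w_i)^{\mathrm t}e_i.$$

For small $N$ we have $-3.1\le\Lambda_i\le-1.9$, and the last two terms total at most $0.1\alpha_i$ in absolute value. This gives (19).

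At the limit of the $w_i$ we have $c=0$, and (15) gives a solution of (2) with $\tau\ge0.99$. At a KKT point the unique solution of (2) would be zero. ∎

For small $N$, all trial points have $t<3$. We add to $\varphi$ a smooth convex function that vanishes for $t\le3$ and grows quadratically. This gives each problem a solution and changes nothing that the algorithm sees.

The moves will be grouped into *stages* $j=0,1,\dots$. Stage $j$ begins just inside a tube of radius $R_j$. The tube forces a short step, over which the true merit function increases. The tube is then narrowed, and the remaining moves of the stage lead to a point just inside the new tube.

Below, $\langle v\rangle$ denotes the largest power of $1/2$ not exceeding $v$. The initial radius $R_0$ is taken sufficiently small, and we omit the index $j$ within a stage.

### 4.2. Proof of Theorem 2

Use problem (I), and define

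$$s=\langle R^{1/\nu}\rangle,\qquad \ell=\langle R^{1/2}\rangle,\qquad r=\frac{R}{1+s},\qquad R_{j+1}=\frac r{\sqrt2}.$$

The stage starts with residual $r$ and has three moves.

| Move | Steplength | New residual | $\pi$ | Profile |
|---|---|---|---|---|
| 1 | $s$ | $(1-s/2)r$ | $s^{1+\mu}$ | $E_+$ |
| 2 | $2\ell$ | $(1-2\ell)(1-s/2)r$ | $0$ | $E_+$ |
| 3 | $\ell$ | $r_{j+1}$ | $0$ | $E_-$ |

The three values of $e$ are $sr/2$, $0$, and a number in $[-0.3R,-0.29R]$. We have $R<(2s)^\nu$, $R<4\ell^2$ and $R_{j+1}\le R_j/\sqrt2$. Hence the hypotheses of Proposition 5 hold, and both $N$ and $s/\ell$ tend to zero with $R_0$.

*Longer steps are rejected.* We claim that, at each move, every power of $1/2$ greater than the prescribed steplength gives a residual of at least $R$. It then fails (9), and it fails (10) whenever $\eta\le R^2$.

Consider move 1 with $\alpha=vs$, where $v\ge2$ and $\alpha\le2\ell$. The terms of (18) that belong to move 3 and to later moves vanish, so the residual is at least

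$$(1-vs)r+25vsr\ge(1+s)r=R.$$

The remaining cases are $\alpha\ge4\ell$ at moves 1 and 2, and $\alpha\ge2\ell$ at move 3. In each, the bounds on $\tau_i$ show that the profile of move 3 has argument at least $3/2$. Its term in (18) is therefore at least $49\cdot0.29R>14R$. The only terms that can be negative belong to third moves of later stages. Their sum is at least $-0.6\sum_{l>j}R_l>-2R$. This proves the claim.

*The prescribed steps pass the line search.* The three moves multiply $c^2$ by $(1-s/2)^2$, by $(1-2\ell)^2$, and by a number close to $1/2$. Since $\sigma<1/2$, each satisfies (9) when $R_0$ is small. Each therefore also satisfies (10) if the iteration is inner. Because $m=1$, (9) is exactly the inequality (8) for the penalty part alone. For the Lagrangian part the inequality follows from (19). Thus (8) holds for every $d>0$.

*The true merit function increases in move 1.* Over this move, $h'$ increases by $50r/\tau\ge48R\ge48s^\nu$, and $\varphi'$ increases by $100s^\mu/\tau\ge48s^\mu$. The sum $\Delta$ of the two increases is thus at least $48s^\gamma$.

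By (16), $\lambda=(2-a\varphi')/(1+a^2)$ and $A=1+a^2$, where $a=h'-1$. At $\varphi'=h'=0$,

$$\frac{\partial\lambda}{\partial\varphi'}=\frac12,\qquad \frac{\partial\lambda}{\partial h'}=1,\qquad \frac{\partial\log A^{-1}}{\partial h'}=1.$$

For small $N$, therefore, $\lambda$ increases by at least $\Delta/3$. The new residual exceeds $R/2$. By (19), the Lagrangian part of $\psi_d$ changes by at least

$$-4s+\Delta R/6\ \ge\ -4s+8s^{\nu+\gamma}\ >\ 0,$$

since $\nu+\gamma\le1$. The logarithm of the penalty part changes by at least $24R+2\log(1-s/2)$, which is positive because $s\le R$. So $\psi_d$ increases for every $d>0$.

*The run.* Suppose that the algorithm is at the first point of stage $j$ with $r^2<\eta\le R^2$. The iteration is inner, and its candidate is given by move 1. Step 4 leaves the point unchanged and sets $\eta=r^2/2=R_{j+1}^2$. The next three iterations start with residuals greater than $R_{j+1}$, so they are outer, and they perform moves 1, 2 and 3. The algorithm is then at the first point of stage $j+1$ with $\eta=R_{j+1}^2$.

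By induction, a run that starts at $w_0$ with $r_0^2<\eta\le R_0^2$ passes through all the $w_i$. By Proposition 5 it converges to a feasible point that is not a KKT point.

*An open set of initial data.* The $x$-part of $w_0$ is $x_0=(0,r_0)$. Let $\hat x=(-1.1,\ r_0-0.9)$. Change $h$ smoothly on $t<-1/2$ so that it equals $-r_0$ for $t\le-1$. Add to $f$ a smooth function, supported in a small disc about $\hat x$, that equals $\frac12\|x-\hat x\|^2$ near $\hat x$. Neither change affects the run from $w_0$.

Since $B=I$, the point $x+\delta$ is the projection of $x-\nabla f(x)$ onto the linearized feasible set. For $x$ near $\hat x$, this set is $\{y-t\le r_0\}$, and $x-\nabla f(x)=x_0+1.1(-1,1)$. Hence $w+p=w_0$ for all such $x$ and all $z\ge0$.

From $(\hat x,0)$ the full step lowers the residual from $0.2$ to $r_0$. The Lagrangian part of the approximate merit function has slope $-2$ and changes by $-2+r_0$. For small $R_0$, then, (9) holds, and (8) holds separately for the two parts. These strict inequalities do not involve $d$, and they persist near $(\hat x,0)$. So for $w^0$ near $(\hat x,0)$ and $r_0^2<\eta<R_0^2$, the first iteration is outer and lands at $w_0$. ∎

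After the first iteration this run has $g>0$ and $z=0$. Resetting the slack to $\max\{0,-g\}$ after each step would therefore not alter it.

### 4.3. Proof of Theorem 3

The proof of Theorem 1 indicates what is needed. The residual must be nonpositive, and a trial step must leave the tube in a direction almost orthogonal to it. Use problem (II), and define

$$s=\langle R^{2/(1+2\nu)}\rangle,\qquad \ell=\langle2\sqrt s\rangle,\qquad r=R\sqrt{1-2s},\qquad \rho=R\sqrt s,\qquad R_{j+1}^2=\tfrac12(1-s)R^2.$$

The stage starts with residual $-(r,\rho)$, whose squared norm is $(1-s)R^2$. It has two moves.

| Move | Steplength | New residual | $\pi$ | Profile |
|---|---|---|---|---|
| 1 | $s$ | $-\big((1-s)r,\ \rho_{j+1}/(1-\ell)\big)$ | $s^{1+\mu}$ | $E_+$ |
| 2 | $\ell$ | $-(r_{j+1},\ \rho_{j+1})$ | $0$ | $E_+$ |

We have $R_{j+1}\le R/\sqrt2$ and $\rho_{j+1}\le\rho/\sqrt2$. So for small $R_0$ the two values of $e$ have the forms $(0,e')$ and $(e'',0)$, where

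$$\rho/4\le e'\le\rho,\qquad R/4\le e''\le R.$$

Also $R<(2s)^{\nu+1/2}$ and $\ell>\sqrt s$, so $e'=O(s^{1+\nu})$ and $e''=O(\ell^{1+2\nu})$. Hence Proposition 5 applies. All coefficients in (17) are nonnegative and $E_+$ is convex, so $f$, $g_1$ and $g_2$ are convex.

Fix $d>0$. In the rest of the proof we consider only stages so late that $R/d$ is sufficiently small.

*Longer steps are rejected.* Consider move 1 with $\alpha=vs$ and $v\ge2$. By (18), the second component of the residual is at least

$$-\rho+12.5v\rho\ge12v\sqrt s\,R.$$

If $12v\sqrt s\ge1$, the residual has norm at least $R$. Otherwise $\alpha<\sqrt s/12<\ell/12$, and no profile contributes to the first component, which equals $-(1-vs)r$. The squared norm of the residual is then at least

$$(1-3vs)R^2+144v^2sR^2\ge R^2.$$

At move 2 with $\alpha\ge2\ell$, the first component is at least $-R+25R>R$. So every longer trial step fails both (9) and (10).

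*The prescribed steps pass the line search.* Move 1 multiplies $\|c\|$ by at most $1-s$. Move 2 takes $\|c\|^2$ from at least $0.9R^2$ to less than $R^2/2$. Both satisfy (9), and hence also (10) in an inner iteration.

In either move $\|c\|\le R$ and $\|e\|\le N\alpha$. So the penalty part of the approximate merit function changes by $O(\alpha R/d)$, and its slope is $O(R/d)$. For small $R/d$, the margin $\alpha/2$ in (19) gives (8).

*The true merit function increases in move 1.* Over this move $h_1'$ is constant. The derivative $h_2'$ increases by $100e'/(s\tau)\ge24R/\sqrt s\ge24s^\nu$, and $\varphi'$ increases by at least $24s^\mu$. The sum $\Delta$ of the two increases is at least $24s^\gamma$.

By (16), at $\varphi'=0$ and $h'=0$,

$$\frac{\partial\lambda_1}{\partial\varphi'}=-\frac13,\qquad \frac{\partial\lambda_1}{\partial h_2'}=-\frac23.$$

For small $N$, therefore, $\lambda_1$ decreases by at least $0.3\Delta$, while $\lambda_2$ and $A^{-1}$ change by at most $C\Delta$. The first component of the new residual is at most $-0.9R$, and the second has absolute value at most $R\sqrt s$. At the candidate, then, the true merit function exceeds the approximate one by at least

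$$\Delta R\,\big(0.27-C\sqrt s-CR/d\big)\ \ge\ \Delta R/4\ \ge\ 6s^{\nu+\gamma+1/2}\ \ge\ 6s,$$

since $\nu+\gamma\le1/2$. By (19), the approximate merit function falls by at most $4s+CsR/d\le5s$. So $\psi_d$ increases.

*The run.* Start at the first point of a sufficiently late stage $j$, with $\eta=R_j^2$. The first iteration is inner. It leaves the point unchanged and sets $\eta=R_{j+1}^2$. The next two iterations are outer and perform moves 1 and 2. The algorithm is then at the first point of stage $j+1$ with $\eta=R_{j+1}^2$. Induction and Proposition 5 give the stated convergence. For every $d$, the iterates and candidates belong to the one convergent sequence $\{w_i\}$. ∎

## 5. A modification that removes the thresholds

By Proposition 4, failure requires infinitely many reductions within a finite total steplength. This can be prevented by spacing the reductions out.

Let $T$ be the sum of the steplengths of the inner iterations completed since the last reduction, or since the start if there has been none. In the *modified algorithm*, an inner iteration that begins with $T<1$ accepts its candidate without evaluating $\psi_d$. Everything else is unchanged.

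**Theorem 4:** Let $0<\mu,\nu\le1$ be arbitrary. Under the hypotheses of Theorem 1, with conditions (i)–(iii) omitted, its conclusion holds for the modified algorithm.

**Proof:** Propositions 1–3 are unaffected. We check that Proposition 4 also remains true.

If there are finitely many reductions, then all late iterations are inner, as before. If $T$ reaches $1$ after the last reduction, the earlier argument gives $p^k\to0$. If it does not, then $\alpha_k\to0$, and Proposition 3 again gives $p^k\to0$.

If there are infinitely many reductions, the only new feature between $k_j$ and $k_{j+1}$ is a run of untested inner iterations, whose steplengths total less than $2$. In this run $\|c^k\|<R_j$ and $\|e_k(\alpha_k)\|\le2R_j$. So (12) holds with $R_j$ in place of $\|c^k\|$, and the run adds at most $CR_j^{2\kappa}$ to the bound on the change in $f$. The rest of the proof of Proposition 4 is unchanged.

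A limit point that is not a KKT point would therefore imply both infinitely many reductions and $\sum_{k\in\mathcal M}\alpha_k<\infty$. This is impossible, because the accepted steplengths between consecutive reductions now total at least $1$. ∎

## References

U. Ascher and M. R. Osborne (1987), 'A note on solving nonlinear equations and the natural criterion function', *Journal of Optimization Theory and Applications* **55**, 147–152.

P. T. Boggs and J. W. Tolle (1989), 'A strategy for global convergence in a sequential quadratic programming algorithm', *SIAM Journal on Numerical Analysis* **26**, 600–623.

P. T. Boggs, A. J. Kearsley and J. W. Tolle (1999), 'A global convergence analysis of an algorithm for large-scale nonlinear optimization problems', *SIAM Journal on Optimization* **9**, 833–862.

P. T. Boggs, J. W. Tolle and A. J. Kearsley (1995), On the convergence of a trust region SQP algorithm for nonlinearly constrained optimization problems, Manuscript of July 21, National Institute of Standards and Technology.

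C. Cartis, N. I. M. Gould and Ph. L. Toint (2010), 'On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems', *SIAM Journal on Optimization* **20**, 2833–2852.

C. Cartis, N. I. M. Gould and Ph. L. Toint (2018), Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints, arXiv:1811.01220.

R. M. Chamberlain (1979), 'Some examples of cycling in variable metric methods for constrained minimization', *Mathematical Programming* **16**, 378–383.

R. Fletcher (1970), A class of methods for nonlinear programming with termination and convergence properties, in *Integer and Nonlinear Programming* (J. Abadie, ed.), North-Holland.

S.-P. Han (1977), 'A globally convergent method for nonlinear programming', *Journal of Optimization Theory and Applications* **22**, 297–309.

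W. F. Mascarenhas (2014), 'The divergence of the BFGS and Gauss Newton methods', *Mathematical Programming* **147**, 253–276.

A. Wächter and L. T. Biegler (2000), 'Failure of global convergence for a class of interior point methods for nonlinear programming', *Mathematical Programming* **88**, 565–574.

N. Wang, J. Zhang and S. Zhang (2025), Complexity analysis of convex majorization schemes for nonconvex constrained optimization, arXiv:2506.08506.

L. C. Young (1936), 'An inequality of the Hölder type, connected with Stieltjes integration', *Acta Mathematica* **67**, 251–282.
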